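# Recovering Second-Order Sufficient Conditions for Sparse $C^{1,1}$ Optimization Problems via Directionally Convex Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the limiting second-order sufficient condition for sparse $C^{1,1}$ optimization depends on the values of the objective at infeasible points. Suppose that the condition holds on every feasible coordinate subspace through a point $\bar x$. We ask whether the objective can be changed off the feasible set so that the condition holds in the ambient space. For an arbitrary union of coordinate subspaces, we prove that this is possible for all objectives if and only if every minimal forbidden enlargement of the support of $\bar x$ has at most two elements. For the constraint $\|x\|_0\le s$ in $\mathbb R^n$, this means $\|\bar x\|_0\ge s-1$. At all other points, the threshold on the condition number below which such a change always exists is $1+\Theta(1/\ln(1+m))$, where $m=\min\{s-\|\bar x\|_0,\,n-s\}$. An application to problems with mixed constraints is also given.

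**Keywords:** Sparse optimization · second-order sufficient conditions · limiting second-order subdifferential · directional convexity · flag complexes

**Mathematics Subject Classification:** 49J52 · 49J53 · 90C30 · 90C46 · 26B25

## 1 Introduction

Many models in signal processing, statistics and control restrict which variables may be nonzero at the same time. They lead to the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal S, \tag{SP}$$
where $\mathcal S\subset\mathbb R^n$ is a union of coordinate subspaces, called *branches*. The main example is the cardinality constraint $\|x\|_0\le s$. Another is a system of switching constraints $x_ix_j=0$; see [12].

Optimality conditions under a cardinality constraint were developed by Beck and Eldar [4] and, at second order for $C^2$ data, by Pan et al. [14, 15]. Second-order conditions for $C^{1,1}$ programs go back to Hiriart-Urruty et al. [7]. Recently, Huyen, Jiao and Tuyen [8] treated sparse problems with $C^{1,1}$ data by means of the limiting second-order subdifferential. By [8, Theorem 4.1], an S-stationary point $\bar x$ of the cardinality-constrained problem is an isolated local solution of order 2 if
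$$\langle z,u\rangle>0\qquad\forall u\in T_{\mathcal S}(\bar x)\setminus\{0\},\quad \forall z\in\partial^2f(\bar x)(u). \tag{SOSC}$$
Their subsequent paper [9] uses the same subdifferential for constraints of the form $\|g(x)\|_0\le s$.

However, $\partial^2f(\bar x)$ is computed from all points near $\bar x$, and almost all of them are infeasible. For $C^2$ data this has no effect on (SOSC). For $C^{1,1}$ data, two objectives may agree on $\mathcal S$ while only one satisfies (SOSC). By contrast, the same condition for the restrictions of $f$ to the branches depends only on $f|_{\mathcal S}$. At a stationary point, it expresses tilt stability on each branch [16]. This suggests the following question.

*If the sufficient condition holds on every branch, can $f$ be changed off $\mathcal S$ so that (SOSC) holds?*

To our knowledge, this question has not been studied. The closest results concern convex extension. Grone et al. [6] showed that a pattern of matrix entries always admits positive definite completions exactly when its graph is chordal. Azagra and Mudarra [2] and Azagra, Le Gruyer and Mudarra [1] characterized the prescribed values and gradients that admit a convex $C^{1,1}$ extension. Our problem differs in two ways. The gradient is only partly prescribed, and convexity is required only along tangent directions, in the sense of directional convexity [11].

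We answer the question for every $\mathcal S$ and every $\bar x$. The answer is affirmative for all objectives exactly when the admissible enlargements of the support of $\bar x$ form a flag complex (Theorems 3.1 and 3.2). This condition is familiar from Gromov's criterion for nonpositive curvature [5], and it does not require chordality. It holds for all systems of switching constraints $x_ix_j=0$. For the cardinality constraint it holds only when $\|\bar x\|_0\ge s-1$. In the remaining cases, we determine the worst loss of curvature up to an absolute factor (Theorem 4.1).

Section 2 collects notation and tools. Section 3 proves the characterization, and Section 4 estimates the loss under a cardinality constraint. Section 5 deals with mixed constraints, and Section 6 concludes.

## 2 Preliminaries

For $J\subset\{1,\dots,n\}$, put $\mathbb R^n_J:=\operatorname{span}\{e_i: i\in J\}$ and $\mathbf 1_J:=\sum_{i\in J}e_i$. We write $x_J$ for the orthogonal projection of $x$ onto $\mathbb R^n_J$, and $a_\pm:=\max\{\pm a,0\}$ for $a\in\mathbb R$.

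Let $\mathcal S=\bigcup_{J\in\mathcal J}\mathbb R^n_J$, where $\mathcal J$ is a nonempty family of nonempty index sets. Fix $\bar x\in\mathcal S$ with support $\bar J$, and put
$$N:=\{1,\dots,n\}\setminus\bar J,\qquad \mathcal J(\bar x):=\{J\in\mathcal J: J\supset\bar J\},\qquad T:=\bigcup_{J\in\mathcal J(\bar x)}\mathbb R^n_J .$$
From now on, a *branch* is a subspace $\mathbb R^n_J$ with $J\in\mathcal J(\bar x)$, and $f_J$ is the restriction of $f$ to it. The cone $T$ is the contingent cone $T_{\mathcal S}(\bar x)$. It coincides with $\mathcal S$ near $\bar x$ and satisfies $\bar x+T=T$.

**Definition 2.1.** A set $I\subset N$ is *admissible* if $I\subset J$ for some $J\in\mathcal J(\bar x)$. The *flag condition* holds at $\bar x$ if every inclusion-minimal non-admissible subset of $N$ has at most two elements.

**Remark 2.1.** If $\mathcal S$ is defined by equations $x_ix_j=0$, the flag condition holds at every point. If $\mathcal S=\{x:\|x\|_0\le s\}$ with $0<s<n$, the minimal non-admissible sets are the subsets of $N$ with $s-\|\bar x\|_0+1$ elements. The flag condition then reads $\|\bar x\|_0\ge s-1$.

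Let $\varphi$ be of class $C^{1,1}$ around $\bar x$, that is, differentiable with a Lipschitz gradient near $\bar x$. By [13, Theorem 1.90], its *limiting second-order subdifferential* is
$$\partial^2\varphi(\bar x)(u)=\partial\langle u,\nabla\varphi\rangle(\bar x),$$
where $\partial$ is the limiting subdifferential. For a finite union $W$ of subspaces, put
$$\sigma(\varphi;W):=\inf\{\langle z,u\rangle: u\in W,\ \|u\|=1,\ z\in\partial^2\varphi(\bar x)(u)\}.$$
A function is *$W$-convex* on a convex set if it is convex on every segment of that set whose direction lies in $W$.

**Lemma 2.1.** *The function $u\mapsto\min\{\langle z,u\rangle: z\in\partial^2\varphi(\bar x)(u)\}$ is continuous on the unit sphere, and*
$$\sigma(\varphi;W)=\sup\{c:\ \varphi-\tfrac c2\|\cdot\|^2\text{ is }W\text{-convex on some ball around }\bar x\}.$$

*Proof.* The support function of the limiting subdifferential of a Lipschitz function is Clarke's directional derivative; see [17, Chapters 8 and 9]. Hence
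$$\min_{z\in\partial^2\varphi(\bar x)(u)}\langle z,u\rangle=\liminf_{x\to\bar x,\ t\downarrow0}\frac{\langle\nabla\varphi(x+tu)-\nabla\varphi(x),u\rangle}{t}. \tag{2.1}$$
If $\nabla\varphi$ is $\ell$-Lipschitz, the quotient is $2\ell$-Lipschitz in $u$ on the unit sphere, uniformly in $(x,t)$. This gives the continuity.

Let $c<\sigma(\varphi;W)$. By compactness, the quotient is at least $c$ for all unit $u\in W$, all $x$ near $\bar x$ and all small $t$. Thus $\varphi-\frac c2\|\cdot\|^2$ has a nondecreasing derivative along the directions of $W$ near $\bar x$. Conversely, $W$-convexity of this function bounds the quotient below by $c$. ∎

In particular, (SOSC) is equivalent to $\sigma(f;T)>0$.

**Definition 2.2.** Let $f$ be of class $C^{1,1}$ around $\bar x$. A *representative* of $f$ is a function $F$ of class $C^{1,1}$ around $\bar x$ that agrees with $f$ on $\mathcal S$ near $\bar x$. We put
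$$\alpha(f):=\min_{J\in\mathcal J(\bar x)}\sigma(f_J;\mathbb R^n_J),\qquad \beta(f):=-\alpha(-f),\qquad \sigma^*(f):=\sup_F\sigma(F;T).$$
Here $\partial^2f_J$ is computed in $\mathbb R^n_J$, and $F$ runs over all representatives. The *loss constant* $\theta=\theta(\mathcal S,\bar x)$ is the infimum of all $\theta'\ge0$ such that
$$\sigma^*(f)\ge\alpha(f)-\theta'\,(\beta(f)-\alpha(f))\quad\text{for all such } f. \tag{2.2}$$

By Lemma 2.1,
$$\sigma(f;T)\le\sigma^*(f)\le\alpha(f)\le\beta(f).$$
These four numbers are positively homogeneous in $f$, do not change when an affine function is added, and increase by $c$ when $\frac c2\|\cdot\|^2$ is added. The question of the introduction asks whether $\alpha(f)>0$ implies $\sigma^*(f)>0$. This implication holds for all $f$ if and only if $\theta=0$.

**Example 2.1.** Let $\mathcal S=\{x\in\mathbb R^2:\|x\|_0\le1\}$, $\bar x=0$, and
$$f(x)=\|x\|^2-2x_1^2x_2^2/\|x\|^2,\qquad f(0)=0.$$
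Then $f$ is of class $C^{1,1}$, and $\partial^2f/\partial x_2^2=-2$ at $(x_1,0)$ for $x_1\ne0$. Thus (SOSC) fails for $f$, although it holds for the representative $\|\cdot\|^2$.

In all proofs up to the end of Section 4, we translate $\bar x$ to the origin and replace $\mathcal S$ by $T$. The sets $\bar J$, $N$ and $\mathcal J(\bar x)$ keep their meaning.

We use the standard logarithmic cutoff. For $\rho,\eta>0$, there is a smooth $\chi:\mathbb R^n\to[0,1]$, equal to 1 near 0 and supported in $\{\|x\|<\rho\}$, such that
$$\|x\|\,\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|\le\eta .$$
Indeed, take $\chi(x)=\chi_0(\delta\ln(\|x\|/\rho))$ with $\delta>0$ small, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals 1 on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. If $\nabla w$ is $\ell$-Lipschitz, $w(0)=0$ and $\nabla w(0)=0$, the product rule gives
$$\|\nabla^2(\chi w)-\chi\nabla^2w\|\le2\ell\eta\quad\text{almost everywhere}. \tag{2.3}$$
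The same holds for the restrictions to any subspace.

We say that a function has *curvature in $[a,b]$* on a convex set if it becomes convex there after subtracting $\frac a2\|\cdot\|^2$, and concave after subtracting $\frac b2\|\cdot\|^2$.

**Lemma 2.2.** *For every $\varepsilon>0$, there is a function with Lipschitz gradient on $\mathbb R^n$ that equals $f$ near $\bar x$ and has curvature in $[\alpha(f)-\varepsilon,\beta(f)+\varepsilon]$ on every branch.*

*Proof.* Put $q(x):=f(0)+\langle\nabla f(0),x\rangle+\frac12\alpha(f)\|x\|^2$ and $w:=f-q$. By Lemma 2.1, for small $\rho$ the function $w$ has curvature in $[-\varepsilon/2,\beta(f)-\alpha(f)+\varepsilon/2]$ on the part of each branch where $\|x\|<\rho$. This interval contains 0. By (2.3), $q+\chi w$ has the required properties when $\eta$ is small. ∎

The following result is needed only in Section 4.

**Theorem 2.1** (see [1, Theorem 2.4]). *Let $\emptyset\ne X\subset\mathbb R^n$, $\varphi:X\to\mathbb R$, $G:X\to\mathbb R^n$ and $M>0$ satisfy*
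$$\varphi(x)\ge\varphi(y)+\langle G(y),x-y\rangle+\tfrac1{2M}\|G(x)-G(y)\|^2\qquad\forall x,y\in X.$$
*Then $\varphi$ extends to a convex function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $G$ on $X$.*

## 3 Extensions without Loss of Curvature

### 3.1 Sparse Sets Satisfying the Flag Condition

We first show that it is enough to construct a nonsmooth extension. Regularity results of this kind for envelopes are known; see [3] and [1, Theorem 2.3]. We include the short proof.

**Lemma 3.1.** *Assume that $e_1,\dots,e_n\in T$ and that $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^n$. Let $\psi:\mathbb R^n\to\mathbb R$ be $T$-convex and satisfy*
$$f\le\psi\le w:=f+M\operatorname{dist}(\cdot,T)^2$$
*for some $M\ge0$. Then the largest $T$-convex minorant $F$ of $w$ has a Lipschitz gradient and agrees with $f$ on $T$.*

*Proof.* The supremum $F$ of all $T$-convex minorants of $w$ is $T$-convex and satisfies $\psi\le F\le w$. Hence $F=f$ on $T$. Being finite and separately convex, $F$ is continuous.

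Put $K:=\ell+2M$. Then $w-\frac K2\|\cdot\|^2$ is concave. Therefore, for each $v$, the function
$$x\mapsto\tfrac12\big(F(x+v)+F(x-v)\big)-\tfrac K2\|v\|^2$$
is a $T$-convex minorant of $w$, and so it is at most $F$. This shows that $F-\frac K2\|\cdot\|^2$ is concave.

Let $H$ be the Hessian, at any point, of a mollification of $F$. The matrix $K\,\mathrm{Id}-H$ is positive semidefinite. Its trace is at most $nK$, since $H_{ii}\ge0$ for all $i$. Thus $\|H\|\le nK$. Passing to the limit, we see that $F$ has an $nK$-Lipschitz gradient. ∎

The proof of the next theorem takes the maximum of functions defined on overlapping regions, each dominated by another at the boundary of its region. This gluing principle is due to Richberg [10] in the plurisubharmonic setting. The flag condition is what allows us to construct the pieces.

**Theorem 3.1.** *If the flag condition holds at $\bar x$, then $\sigma^*(f)=\alpha(f)$ for every $f$ of class $C^{1,1}$ around $\bar x$. Thus $\theta=0$.*

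*Proof.* **Step 1: reductions.** Fix $\varepsilon>0$. Take the function given by Lemma 2.2, subtract $\frac12(\alpha(f)-2\varepsilon)\|\cdot\|^2$, and multiply by $4/\varepsilon$. If the result has a $T$-convex representative, then $\sigma^*(f)\ge\alpha(f)-2\varepsilon$. It therefore suffices to find a $T$-convex representative under the following assumptions: $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^n$, and $f-2\|\cdot\|^2$ is convex on every branch.

If $j\in N$ and $\{j\}$ is not admissible, then $x_j=0$ on $T$. We may delete this variable and let the representative be independent of it. So we assume that all singletons in $N$ are admissible, which gives $e_1,\dots,e_n\in T$. We also assume that $N$ is not admissible, since otherwise $T=\mathbb R^n$ and $f$ is already convex. It remains to construct $\psi$ as in Lemma 3.1.

**Step 2: construction.** For an admissible set $I$, put $V_I:=\mathbb R^n_{\bar J\cup I}$ and
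$$t_I(x):=\max_{j\in N\setminus I}|x_j|,\qquad c_I(x):=\sup_{y\in V_I}\{f(y)+\langle\nabla f(y),x-y\rangle\},$$
$$U_I:=\{x:|x_i|>t_I(x)\ \ \forall i\in I\},\qquad \widehat U_I:=\{x:|x_i|\ge t_I(x)\ \ \forall i\in I\}.$$
The set $U_I$ is open, $\widehat U_I$ is closed, and $U_\emptyset=\mathbb R^n$. Let $p_I(x)$ be the maximum of the following numbers:

- $|x_ix_j|$, where $i,j\in N\setminus I$ and $\{i,j\}$ is not admissible;
- $x_j^2$, where $j\in N\setminus I$ and $I\cup\{j\}$ is not admissible.

This list is nonempty, because $N$ contains a non-admissible pair. If $\{i,j\}$ is not admissible and $u\in T$, then $u_iu_j=0$, so $x_ix_j$ is affine in the direction $u$. Hence $p_I$ is $T$-convex.

Put $C:=n(2+\ell^2/4)$, and define $\Lambda_0>\dots>\Lambda_n$ by
$$\Lambda_n:=C,\qquad \Lambda_{k-1}:=(C+1)(C+\Lambda_k)^2 .$$
Finally, let
$$\psi_I:=c_I+\Lambda_{|I|}\,p_I,\qquad \psi(x):=\max\{\psi_I(x): I\text{ admissible},\ x\in U_I\}.$$

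**Step 3: estimates.** Let $I\subset I'$ be admissible, $x\in\mathbb R^n$ and $y\in V_I$. Let $x'$ be the projection of $x$ onto $V_{I'}$. Then $x'$ and $y$ lie in a common branch, and $\|x-y\|^2=\|x-x'\|^2+\|x'-y\|^2$. Using strong convexity on $[y,x']$ and the Lipschitz bound on $[x',x]$, we obtain
$$\begin{aligned}f(x)-f(y)-\langle\nabla f(y),x-y\rangle&\ge2\|x'-y\|^2-\ell\|x-y\|\,\|x-x'\|\\&\ge\|x-y\|^2-(2+\ell^2/4)\|x-x'\|^2 .\end{aligned} \tag{3.1}$$
Taking $I'=I$ shows that the convex function $c_I$ is finite. Thus $\psi_I$ is continuous and $T$-convex on $\mathbb R^n$.

Fix $x$. Let $d=d(x)$ be the least nonnegative number for which
$$I_x:=\{j\in N:|x_j|>d\}$$
is admissible. This is the distance from $x$ to $T$ in the maximum norm, so $d\le\operatorname{dist}(x,T)$.

Let $I$ be admissible with $x\in\widehat U_I$, and write $t:=t_I(x)$. Since $\{j\in N:|x_j|>t\}\subset I$, we have $d\le t$. We claim that
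$$d^2\le p_I(x)\le td. \tag{3.2}$$

For the lower bound, suppose that $d>0$. The set $\{j\in N:|x_j|\ge d\}$ is not admissible. By the flag condition, it contains a non-admissible pair $\{i,j\}$. At most one of these indices lies in $I$. If neither does, then $p_I(x)\ge|x_ix_j|\ge d^2$. If $i\in I$, then $I\cup\{j\}$ is not admissible, and $p_I(x)\ge x_j^2\ge d^2$.

For the upper bound, a non-admissible pair $\{i,j\}\subset N\setminus I$ is not contained in $I_x$, so $|x_ix_j|\le td$. Now let $j\in N\setminus I$ with $I\cup\{j\}$ non-admissible. Since $|x_i|\ge|x_j|$ for all $i\in I$, the inequality $|x_j|>d$ would give $I\cup\{j\}\subset I_x$. Hence $x_j^2\le d^2\le td$, and (3.2) follows.

Next we show that
$$-Ct^2\le c_I(x)-f(x)\le-t^2+Cd^2. \tag{3.3}$$
For the lower bound, take $y$ to be the projection of $x$ onto $V_I$, and use $\|x-y\|^2\le nt^2$ and $n\ell/2\le C$. For the upper bound, note that $x\in\widehat U_I$ forces $I\subset I_x$ or $I_x\subset I$. So (3.1) applies with $I'=I\cup I_x$. There $\|x-x'\|^2\le nd^2$, and $\|x-y\|\ge t$ for every $y\in V_I$.

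With $B:=C+\Lambda_{|I|}$, estimates (3.2) and (3.3) yield
$$\Lambda_{|I|}d^2-Ct^2\ \le\ \psi_I(x)-f(x)\ \le\ -t^2+Btd\ \le\ \tfrac14B^2d^2 . \tag{3.4}$$
Since $x\in U_{I_x}$ and $t_{I_x}(x)=d$, the first inequality gives $\psi(x)\ge f(x)$. Consequently,
$$f\le\psi\le f+\tfrac14(C+\Lambda_0)^2\operatorname{dist}(\cdot,T)^2 . \tag{3.5}$$

**Step 4: domination at the boundary.** Let $x\in\widehat U_I\setminus U_I$. We show that
$$\psi_I(x)\le\psi(x),\quad\text{with strict inequality if }t=t_I(x)>0. \tag{3.6}$$
If $t=0$, then (3.4) gives $\psi_I(x)\le f(x)\le\psi(x)$. If $t>Bd$, it gives $\psi_I(x)<f(x)\le\psi(x)$.

In the remaining case $0<t\le Bd$, put $I':=\{i\in I:|x_i|>t\}$. This is a proper subset of $I$, and we have $t_{I'}(x)=t$ and $x\in U_{I'}$. By (3.4) and the choice of the numbers $\Lambda_k$,
$$\psi_{I'}(x)-f(x)\ge(\Lambda_{|I'|}-CB^2)d^2\ge B^2d^2>\psi_I(x)-f(x).$$
This proves (3.6).

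**Step 5: directional convexity.** The function $\psi$ is lower semicontinuous because the sets $U_I$ are open. By (3.6), it does not change if $U_I$ is replaced by the closed set $\widehat U_I$ in its definition. Hence it is also upper semicontinuous.

Let $Z$ be the set of points at which at least two coordinates indexed by $N$ vanish. If $x\in\widehat U_I\setminus U_I$ and $t_I(x)=0$, then $x\in Z$, because $I\ne N$. So the inequality in (3.6) is strict whenever $x\notin Z$. Near such a point, $\psi$ is therefore the maximum of the fixed family $\{\psi_I: x\in U_I\}$ of $T$-convex functions.

Fix $u\in T$. We have shown that $\psi$ is convex on every line $x+\mathbb Ru$ that misses $Z$. Since $Z+\mathbb Ru$ is a finite union of proper subspaces, such points $x$ are dense. By continuity, $\psi$ is convex on every line with direction $u$. In view of (3.5), Lemma 3.1 completes the proof. ∎

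The next example shows that Theorem 3.1 cannot be obtained from a convex extension theorem. It is the classical four-cycle obstruction to positive definite completion; compare [6].

**Example 3.1.** Let $\mathcal S=\{x\in\mathbb R^4:x_1x_3=x_2x_4=0\}$, $\bar x=0$, and
$$f(x)=\tfrac{11}{10}\|x\|^2+2(x_1x_2+x_2x_3+x_3x_4-x_1x_4).$$
The flag condition holds and $\alpha(f)=1/5$. The function $f$ equals $1/5$ at the feasible points $e_1-e_2$, $e_2-e_3$, $e_3-e_4$ and $e_4+e_1$. Their mean is $e_1/2$, where $f=11/40>1/5$. By homogeneity, no representative of $f$ is convex near 0.

### 3.2 Sparse Sets Violating the Flag Condition

**Theorem 3.2.** *If the flag condition fails at $\bar x$, then $\theta\ge1/21$.*

*Proof.* After relabeling, there is a minimal non-admissible set $\{1,2,3\}\cup Q$, where $Q$ is disjoint from $\{1,2,3\}$ and may be empty. Put
$$f_0(x):=x_1^2+(x_2)_-^2+(x_2-x_3)_+^2,\qquad f_1(x):=f_0(x)+2x_1x_2 .$$
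The function $f_0$ has curvature in $[0,6]$ on $\mathbb R^n$. For $\tau\in[0,1]$, the function $f_0+2\tau x_1x_2$ has curvature in $[0,6]$ on each of the hyperplanes $x_1=0$, $x_2=0$ and $x_3=0$. Indeed, it equals $f_0$ on the first two and $x_1^2+2\tau x_1x_2+x_2^2$ on the third.

Fix $\eta>0$. If $Q=\emptyset$, put $f:=f_1$ and $y^k:=0$. Every branch then lies in one of the three hyperplanes.

If $Q\ne\emptyset$, put $y^k:=4^{-k}\mathbf 1_Q$, take the cutoff $\chi$ with $\rho=1/2$, and define
$$f(x):=f_0(x)+2x_1x_2\sum_{k\ge1}\chi\big(4^k(x-y^k)\big).$$
The added terms have disjoint supports shrinking to 0. By (2.3), their Hessians are uniformly bounded, so $f$ has a Lipschitz gradient. A branch $\mathbb R^n_J$ that meets one of these supports has $Q\subset J$, and hence lies in one of the three hyperplanes. By (2.3), $f$ has curvature in $[-4\eta,6+4\eta]$ on every branch.

In both cases, $f=f_1$ near each $y^k$, and
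$$\alpha(f)\ge-4\eta,\qquad\beta(f)\le6+4\eta. \tag{3.7}$$

Let $F$ be a representative with $\sigma(F;T)>-K$. For $k$ large and then $\delta>0$ small, define on $[-3,3]^3$
$$\widetilde F(a,b,c):=\delta^{-2}F\big(y^k+\delta(ae_1+be_2+ce_3)\big).$$
All proper subsets of $\{1,2,3\}\cup Q$ are admissible. Hence $\widetilde F=f_1$ where $abc=0$. Moreover, by Lemma 2.1, $\widetilde F+\frac K2\|\cdot\|^2$ is convex in every direction having a zero entry.

The three coordinate lines through $(1,0,0)$ lie in $\{abc=0\}$. Thus $\widetilde F(1,0,0)=1$ and $\nabla\widetilde F(1,0,0)=(2,2,0)$. The tangent inequality in the direction $(0,1,2)$ gives
$$\widetilde F(1,1,2)\ge3-\tfrac52K .$$
The midpoint inequality in the direction $(1,-1,0)$ gives
$$\widetilde F(1,1,2)\le\tfrac12f_1(2,0,2)+\tfrac12f_1(0,2,2)+K=2+K .$$
Therefore $K\ge2/7$, and so $\sigma^*(f)\le-2/7$. By (3.7), every $\theta'$ satisfying (2.2) obeys $2/7\le4\eta+\theta'(6+8\eta)$. Letting $\eta\downarrow0$ finishes the proof. ∎

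**Example 3.2.** Let $\mathcal S=\{x\in\mathbb R^3:\|x\|_0\le2\}$, $\bar x=0$, and
$$f(x)=x_1^2+2x_1x_2+(x_2)_-^2+(x_2-x_3)_+^2+\tfrac18\|x\|^2 .$$
This piecewise quadratic function is strongly convex on all three branches, and $f(x)\ge\frac18\|x\|^2$ on $\mathcal S$. The proof above gives $\sigma^*(f)\le\frac14-\frac27<0$. Hence no $C^{1,1}$ function that agrees with $f$ on $\mathcal S$ satisfies (SOSC).

## 4 The Loss of Curvature under a Cardinality Constraint

In this section, $\mathcal J$ consists of all index sets of size $s$, where $0<s<n$. We put
$$r:=s-\|\bar x\|_0,\qquad m:=\min\{r,\,n-s\}.$$
By Theorem 3.1, $\theta=0$ if $r\le1$. We therefore assume that $r\ge2$.

On a branch $\mathbb R^n_J$, the values of $f$ on $\mathcal S$ do not in general determine the partial derivatives $\partial_jf$ with $j\notin J$. The next lemma provides a suitable choice of them.

**Lemma 4.1.** *Assume that $f$ is differentiable on $\mathbb R^n$ and that $\nabla f_J$ is 1-Lipschitz for every $J\in\mathcal J(\bar x)$. Then there is a Lipschitz mapping $G:\mathbb R^n\to\mathbb R^n$ such that*
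$$f(x)-f(y)-\langle G(y),x-y\rangle\ge-\tfrac12(\ln m+7)\|x-y\|^2\qquad\forall x,y\in T .$$

*Proof.* For $J,J'\in\mathcal J(\bar x)$, $y\in\mathbb R^n_J$ and $x\in\mathbb R^n_{J'}$, the point $z:=y_{J\cap J'}$ lies in both branches, and
$$\|x-y\|^2=\|x-z\|^2+\|z-y\|^2. \tag{4.1}$$
Passing through $z$, we see that $\partial_jf$ is $\sqrt2$-Lipschitz on the union of the branches containing $e_j$. By McShane's theorem, it extends from this union to a $\sqrt2$-Lipschitz function $G_j$ on $\mathbb R^n$. Put $G:=(G_1,\dots,G_n)$. Then $G(v)_J=\nabla f_J(v)$ for all $J\in\mathcal J(\bar x)$ and $v\in\mathbb R^n_J$.

Fix $x,y,z,J,J'$ as above. The assertion is clear if $J=J'$. Otherwise, put $D:=J\setminus J'$, $E:=J'\setminus J$, $t:=|D|=|E|\le m$ and $A:=\|y-z\|$. We claim that
$$\|(G(y)-G(z))_E\|\le(\ln t+5)A. \tag{4.2}$$

Suppose that $v,v'\in\mathbb R^n_J$ both vanish on a set $D'\subset D$ with $k\ge1$ elements. For each $E'\subset E$ with $k$ elements, they lie in the branch indexed by $(J\setminus D')\cup E'$. Hence $\|(G(v)-G(v'))_{E'}\|\le\|v-v'\|$. Averaging the squares over $E'$ gives
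$$\|(G(v)-G(v'))_E\|\le\sqrt{t/k}\,\|v-v'\|. \tag{4.3}$$

We now move from $y$ to $z$, setting the smallest coordinates to zero first. Label $D=\{1,\dots,t\}$ so that $a_i:=|y_i|$ is nondecreasing. Then $a_i\le A/\sqrt{t-i+1}$. Put $l:=\lceil t/2\rceil$, $\gamma_1:=0$, and $\gamma_k:=ka_k$ for $k\ge2$. For $1\le k\le l$, let $v^k$ agree with $y$ outside $D$, and set
$$v^k_i:=0\quad(1\le i\le k),\qquad v^k_i:=\operatorname{sgn}(y_i)\,(a_i-\gamma_k/i)\quad(k<i\le t).$$
Here $0\le a_i-\gamma_k/i\le a_i$.

Between $y$ and $v^1$, the mapping $G(\cdot)_E$ changes by at most $\sqrt{2t}\,a_1\le\sqrt2A$. Between $v^l$ and $z$, it changes by at most $\sqrt2A$, by (4.3). For $k<l$, we have
$$\|v^{k+1}-v^k\|\le(\gamma_{k+1}-\gamma_k)\Big(\sum_{i>k}i^{-2}\Big)^{1/2}\le\frac{\gamma_{k+1}-\gamma_k}{\sqrt k}.$$
By (4.3), the change between $v^1$ and $v^l$ is thus at most
$$\begin{aligned}\sqrt t\sum_{k=1}^{l-1}\frac{\gamma_{k+1}-\gamma_k}{k}&\le\sqrt t\,a_l+\sum_{k=1}^{l-1}\frac{\sqrt t\,a_{k+1}}{k}\\&\le\sqrt2A+A\sum_{k=1}^{l-1}\frac{1+k/t}{k}\le\big(\sqrt2+\tfrac12+\ln t\big)A .\end{aligned}$$
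We used $(1-\tau)^{-1/2}\le1+\tau$ for $0\le\tau\le\frac12$, and $\sum_{k<l}1/k\le\ln(2l-1)\le\ln t$. Since $3\sqrt2+\frac12<5$, claim (4.2) follows.

Also $\|(G(y)-G(z))_{J\cap J'}\|\le A$, and $x-z\in\mathbb R^n_{J'}$. Therefore
$$\begin{aligned}f(x)-f(y)-\langle G(y),x-y\rangle={}&[f(x)-f(z)-\langle G(z),x-z\rangle]\\&+[f(z)-f(y)-\langle G(y),z-y\rangle]\\&+\langle G(z)-G(y),x-z\rangle\\ \ge{}&-\tfrac12\|x-z\|^2-\tfrac12A^2-(\ln m+6)A\|x-z\| .\end{aligned}$$
Together with (4.1), this proves the lemma. ∎

**Theorem 4.1.** *If $r\ge2$, then*
$$\max\Big\{\frac1{21},\ \frac{\ln m-5}{6}\Big\}\ \le\ \theta\ \le\ \frac{\ln m}{2}+3 .$$
*Moreover, for every $f$ of class $C^{1,1}$ around $\bar x$ and every*
$$c<\alpha(f)-\big(\tfrac12\ln m+3\big)\big(\beta(f)-\alpha(f)\big),$$
*there is a representative $F$ such that $F-\frac c2\|\cdot\|^2$ is convex on $\mathbb R^n$.*

*Proof.* **Upper bound.** Write $\alpha=\alpha(f)$ and $\beta=\beta(f)$, and let $\varepsilon>0$. By Lemma 2.2, we may assume that
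$$f=\tfrac{\alpha+\beta}4\|\cdot\|^2+\big(\tfrac{\beta-\alpha}2+\varepsilon\big)\varphi,$$
where $\varphi$ has curvature in $[-1,1]$ on every branch. Apply Lemma 4.1 to $\varphi$, and put $K:=\ln m+7+\varepsilon$. The function $\widehat\varphi:=\varphi+\frac K2\|\cdot\|^2$ and the Lipschitz mapping $\widehat G(y):=G(y)+Ky$ satisfy
$$\widehat\varphi(x)-\widehat\varphi(y)-\langle\widehat G(y),x-y\rangle\ge\tfrac\varepsilon2\|x-y\|^2\qquad\forall x,y\in T.$$
Hence Theorem 2.1 applies on $X=T$ with $M$ large, and $\widehat\varphi|_T$ has a convex extension with Lipschitz gradient. This yields a representative $F$ of $f$ such that $F-\frac{c_\varepsilon}2\|\cdot\|^2$ is convex, where
$$c_\varepsilon=\tfrac{\alpha+\beta}2-\big(\tfrac{\beta-\alpha}2+\varepsilon\big)K\ \longrightarrow\ \alpha-\big(\tfrac12\ln m+3\big)(\beta-\alpha)\quad\text{as }\varepsilon\downarrow0 .$$
The last assertion and the upper bound follow.

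**Lower bound.** The bound $1/21$ is Theorem 3.2. For the other bound, we may assume that $m\ge4$. Put $t:=\lfloor m/2\rfloor-1$ and $R:=2t+1$, so that $m-2\le R\le m-1$. Choose $P\subset N$ with $|P|=r-1$, and put $E:=N\setminus P$ and $y:=\mathbf 1_P$. Then $|E|=n-s+1$. Define
$$\omega(q):=\begin{cases}\ln(q/R)+1-q/R,&0<q\le R,\\0,&q\ge R,\end{cases}\qquad\varphi(x):=\omega\big(1+\|x-y\|^2\big)\sum_{j\in E}x_j .$$
Since $\omega(R)=\omega'(R)=0$, the function $\varphi$ has a Lipschitz gradient. It is supported in the ball $\mathbb B:=\{x:\|x-y\|^2\le2t\}$. This ball does not contain 0, because $2t<r-1=\|y\|^2$.

We show that $\varphi$ has curvature in $[-3,3]$ on every branch $\mathbb R^n_J$. Let $k:=|J\cap E|$. Since $|J\cap N|=r$, we have $|P\setminus J|=k-1$, and in particular $k\ge1$. For $x\in\mathbb R^n_J$, put $v:=x-y_J$. Then
$$q:=1+\|x-y\|^2=k+\|v\|^2,\qquad\varphi(x)=\omega(q)\langle\mathbf 1_{J\cap E},v\rangle .$$
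Where $q<R$, the second derivative of $\varphi$ in a unit direction $u\in\mathbb R^n_J$ equals $\langle\mathbf 1_{J\cap E},\xi\rangle$. With $b:=\langle v,u\rangle$, the vector $\xi$ is
$$\xi=\big(6\omega'(q)+4b^2\omega''(q)\big)\,bu+\big(2\omega'(q)+4b^2\omega''(q)\big)(v-bu).$$
We have $0\le\omega'(q)\le1/q$, $\omega''(q)=-1/q^2$ and $b^2\le q$. So both coefficients in large parentheses lie in $[-4/q,6/q]$. As $bu$ and $v-bu$ are orthogonal,
$$|\langle\mathbf 1_{J\cap E},\xi\rangle|\le\frac{6\sqrt k\,\|v\|}{k+\|v\|^2}\le3 .$$

Choose $\delta\in(0,1)$ so small that the balls $\delta^i\mathbb B$, $i\ge1$, are pairwise disjoint, and put
$$f(x):=\sum_{i\ge1}\delta^{2i}\varphi(\delta^{-i}x).$$
Then $f$ has a Lipschitz gradient and $-3\le\alpha(f)\le\beta(f)\le3$.

Let $F$ be a representative with $\sigma(F;T)>-K$, and put $\widetilde F(x):=\delta^{-2i}F(\delta^ix)$ with $i$ large. On a neighborhood of $\mathbb B$, the function $\widetilde F+\frac K2\|\cdot\|^2$ is $T$-convex, and $\widetilde F=\varphi$ at the points of $T$. All coordinate lines through $y$ lie in $T$. Hence
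$$\widetilde F(y)=0,\qquad\nabla\widetilde F(y)=\nabla\varphi(y)=\omega(1)\mathbf 1_E .$$
Choose $D\subset P$ and $E'\subset E$ with $t$ elements each, and put $x:=y-\mathbf 1_D-\mathbf 1_{E'}$. Then $x$ has $r-1$ nonzero entries and $x-y$ has $2t\le r$, so both lie in $T$. Also $\|x-y\|^2=2t$, which gives $\widetilde F(x)=\varphi(x)=0$. The tangent inequality on $[y,x]$ now reads
$$0\ge-t\,\omega(1)-Kt .$$
Thus $K\ge-\omega(1)\ge\ln R-1\ge\ln m-2$, and so $\sigma^*(f)\le2-\ln m$. On the other hand, (2.2) gives $\sigma^*(f)\ge-3-6\theta$. Hence $\theta\ge(\ln m-5)/6$. ∎

**Corollary 4.1.** *Let $r\ge2$ and $\kappa^*:=1+1/\theta$. Then $\kappa^*=1+\Theta(1/\ln(1+m))$, with absolute implied constants, and the following assertions hold.*

*(i) If $\alpha(f)>0$ and $\beta(f)/\alpha(f)<\kappa^*$, then some representative of $f$ satisfies (SOSC).*

*(ii) For every $\kappa>\kappa^*$, there is $f$ with $\nabla f(\bar x)=0$, $\alpha(f)>0$ and $\beta(f)/\alpha(f)<\kappa$ such that no representative satisfies (SOSC).*

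*Proof.* The order of $\kappa^*$ follows from Theorem 4.1, and (i) follows from (2.2). For (ii), put $\theta':=1/(\kappa-1)<\theta$ and take $f$ violating (2.2) for this $\theta'$. After adding a multiple of $\|\cdot\|^2$ and a linear function, we may assume that $\sigma^*(f)=0$ and $\nabla f(\bar x)=0$. Then $\alpha(f)>\theta'(\beta(f)-\alpha(f))\ge0$, which gives the assertion. ∎

## 5 Application to Sparse Optimization with Mixed Constraints

Let $\mathcal S$ again be any union of coordinate subspaces, and consider
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in\mathcal S,$$
where $f$ and the components of $g$ and $h$ are of class $C^{1,1}$ around the feasible point $\bar x$. For a pair $(\bar\lambda,\bar\mu)$, write $L^f:=f+\langle\bar\lambda,g\rangle+\langle\bar\mu,h\rangle$. We assume that $(\bar\lambda,\bar\mu)$ is an *S-multiplier*, that is,
$$\bar\lambda\ge0,\qquad\langle\bar\lambda,g(\bar x)\rangle=0,\qquad\nabla L^f(\bar x)\perp T .$$
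For every representative $F$, we have $\nabla F(\bar x)-\nabla f(\bar x)\perp T$. Hence the same pair is an S-multiplier for $F$. Put
$$V:=\{u:\ \nabla h(\bar x)u=0,\ \ \langle\nabla g_i(\bar x),u\rangle=0\text{ whenever }\bar\lambda_i>0\}.$$

**Theorem 5.1.** *If the flag condition holds at $\bar x$, the following assertions are equivalent.*

*(i) For every $J\in\mathcal J(\bar x)$, every nonzero $u\in V\cap\mathbb R^n_J$ and every $z\in\partial^2(L^f)_J(\bar x)(u)$, one has $\langle z,u\rangle>0$.*

*(ii) There is a representative $F$ of $f$ such that $\langle z,u\rangle>0$ for every nonzero $u\in V\cap T$ and every $z\in\partial^2L^F(\bar x)(u)$.*

*Proof.* Assume (ii). By Lemma 2.1, $L^F-\frac c2\|\cdot\|^2$ is $(V\cap T)$-convex near $\bar x$ for some $c>0$. Since $L^F=L^f$ on each branch near $\bar x$, Lemma 2.1 applied in that branch gives (i).

Assume (i), and put $q(x):=\frac\rho2\operatorname{dist}(x-\bar x,V)^2$. On each branch, adding $q$ to $L^f$ increases the minimum in (2.1) by $\rho\operatorname{dist}(u,V)^2$. By continuity in $u$ and compactness, $\alpha(L^f+q)>0$ for large $\rho$. Theorem 3.1 gives a representative $\widetilde L$ of $L^f+q$ with $\sigma(\widetilde L;T)>0$. Then
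$$F:=\widetilde L-q-\langle\bar\lambda,g\rangle-\langle\bar\mu,h\rangle$$
is a representative of $f$, and $L^F=\widetilde L-q$. Since $q$ is constant along $V$, Lemma 2.1 gives (ii). ∎

**Remark 5.1.** No constraint qualification is used in Theorem 5.1. Let $u\in T$ be a critical direction in the sense of [8]. This means that $\langle\nabla f(\bar x),u\rangle=0$, $\nabla h(\bar x)u=0$, and $\langle\nabla g_i(\bar x),u\rangle\le0$ for all active $i$. Then $\sum_i\bar\lambda_i\langle\nabla g_i(\bar x),u\rangle=0$, so $u\in V$. Consequently, for a cardinality constraint with $\|\bar x\|_0\ge s-1$, assertion (i) ensures that [8, Theorem 4.1] applies to a suitable representative. By Corollary 4.1(ii), this can fail at every point with $\|\bar x\|_0\le s-2$, even when $g$ and $h$ are absent.

## 6 Conclusions

We have determined when the limiting second-order sufficient condition on the branches of a sparse set can always be transferred to the ambient space by changing the objective at infeasible points. The criterion is the flag condition. When it holds, the curvature lost in the transfer can be made arbitrarily small. When it fails, the loss constant is at least $1/21$. For a cardinality constraint with $\|\bar x\|_0\le s-2$, the loss constant has order $\ln(1+m)$, where $m=\min\{s-\|\bar x\|_0,n-s\}$.

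We have not determined the best coefficient of $\ln m$ in Theorem 4.1, which our bounds place between $1/6$ and $1/2$. We also leave open the corresponding question for unions of general polyhedral cones, such as those arising from complementarity constraints.
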